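# The Exact Cost of Small Measurement Errors in Annealed Controlled Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural macroeconomic models are often estimated with a small measurement error. We determine what controlled sequential Monte Carlo can achieve as the standard deviation $\sigma$ of this error vanishes. With linear states, quadratic observations and a fixed number of particles, the best quadratic policy underestimates the log-likelihood by $(r/2)\log(1/\sigma)+O(1)$. Here $r$ is the noncommutative rank of the curvature of the set of shocks that reproduce the data. When each observable has its own level shock, we find the optimal error up to an additive constant for all particle numbers simultaneously. The usual diagnostic misses this error. Policies that are optimal for a fixed number of particles give log-likelihood estimators of bounded variance, yet if $r\ge1$ they need $\exp(c/\sigma^2)$ particles to be accurate, whereas the bootstrap filter needs polynomially many. Under a curvature condition, we also show that least squares policy refinement loses stability as $\sigma$ decreases.

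## 1. Introduction

Non-linear solutions of dynamic equilibrium models have intractable likelihoods, which are estimated with particle filters. The measurement errors in these models are partly a computational device, and one would like to take them small. Fulop, Heng and Li (2022) proposed annealed controlled sequential Monte Carlo (AC-SMC) for such informative observations. It learns the quadratic policies of Heng et al. (2020) by least squares while the observations are tempered. In their experiments on a second-order New Keynesian model, the variance of the log-likelihood estimator stays small when the measurement error falls from 20% to 5% of the standard deviation of the data. Their theory keeps this error fixed.

We ask what the method computes when the measurement error is sent to zero. Since tempering a Gaussian observation density rescales its standard deviation, this also asks how far annealing can be continued.

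Related small-noise limits have been studied. Agapiou et al. (2017) analyze importance sampling in linear Gaussian models. Lu, Stuart and Weber (2017) and Schillings, Sprungk and Wacker (2020) analyze Gaussian approximations of posteriors that concentrate at points, and Rudolf and Sprungk (2022) also consider concentration along affine subspaces. Zhumekenov et al. (2026) construct noise-robust particle filters when the observations are linear in a state that has a transition density. Second-order solutions fall outside these settings, because the shocks that reproduce the data form a curved manifold. Au, Graham and Thiery (2023) address the difficulty that such curvature causes for MCMC. We know of no earlier determination of its cost for likelihood estimation.

We obtain three sets of results. First, we compute the smallest downward bias of the log-likelihood estimator over all quadratic policies. For a fixed number of particles, it is governed by the noncommutative rank of Fortin and Reutenauer (2004), applied to the second fundamental form of the manifold. The rank can be positive with as many shocks per period as observables. For models with level shocks, we determine the whole trade-off between bias and particles. For non-linear state transitions we give upper and lower bounds. The lower bounds hold for every annealing schedule and regression method.

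The geometry draws on ideas from other fields. Our optimal proposals have the shape of the Knapp boxes of Fourier restriction theory. Gressman (2019) related the mass that a manifold gives to convex sets to invariant theory, and Gurvits (2004) related determinantal inequalities to rank-decreasing operators. The linear program in our trade-off is a constrained, partially symmetric form of the one for the $G$-stable rank of Derksen (2022). With one particle our bias is a variational gap, and logarithmic gaps are known for mean-field approximations of singular models (Watanabe and Watanabe, 2006).

Second, we show that the variance of the log-likelihood estimator, which is the standard tuning criterion (Doucet et al., 2015), does not detect the bias. It stays bounded under every policy that is nearly optimal for a fixed number of particles. Those same policies make the filter exponentially more expensive than the bootstrap filter.

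Third, we study the learning step. Numerical instability of backward policy learning is reported by Fulop, Heng and Li (2022) and Procope-Mamert et al. (2026), who connect it with poor initialization. Damping is customary in the related regression schemes of Salimans and Knowles (2013) and Le Fay, Chopin and Barthelmé (2025). We prove that curvature destabilizes the fixed points themselves, and that the fixed points stabilized by damping again require exponentially many particles.

Section 2 sets out the model. Section 3 treats likelihood estimation and Section 4 policy learning. Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. State-space representation

We consider models of the form
$$s_0=\Phi_0(\varepsilon_0),\qquad s_t=\Phi_t(s_{t-1},\varepsilon_t),\qquad y_t=h_t(s_{t-1},\varepsilon_t)+\sigma e_t,\qquad t=1,\dots,T.$$
The vectors $\varepsilon_0\in\mathbb R^{d_0}$, $\varepsilon_t\in\mathbb R^{d_z}$ and $e_t\in\mathbb R^{d_y}$ are independent and standard normal, and $d_0=0$ represents a known initial state. The maps $\Phi_t$ and $h_t$ are polynomials, as in any perturbation solution. The model, the horizon and the data are fixed, and $\sigma\in(0,1/2]$. Positive constants $c,C$ never depend on $\sigma$ or on the policy. We write $\varphi$ for a standard normal density and $g_t$ for the observation density. Raising $g_t$ to an inverse temperature $\lambda$ replaces $\sigma$ by $\sigma/\sqrt\lambda$, up to normalization.

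The model has *linear states* if every $\Phi_t$ is affine. This covers second-order solutions whose predetermined variables evolve linearly. It also covers any pruned second-order solution, with quadratic $h_t$, if the history of shocks is used as the state.

Let $n=d_0+Td_z$, $m=Td_y$ and $k=n-m$. Stacking the residuals $H_t=h_t(s_{t-1},\varepsilon_t)-y_t$ gives a polynomial map $H:\mathbb R^n\to\mathbb R^m$ of $\varepsilon=(\varepsilon_0,\dots,\varepsilon_T)$. The likelihood is
$$p_\sigma=\int\varphi(\varepsilon)\,\sigma^{-m}\varphi(H(\varepsilon)/\sigma)\,d\varepsilon,\tag{1}$$
and the smoothing distribution $\pi_\sigma$ is the normalized integrand. The shocks that reproduce the data form the set $\mathbb M=\{H=0\}$.

**Assumption 1.** The set $\mathbb M$ is non-empty, and $DH$ has rank $m$ on $\mathbb M$.

By Sard's theorem, the rank condition holds for almost all data. It makes $\mathbb M$ a manifold of dimension $k$.

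The *noncommutative rank* of symmetric bilinear forms $Q=(Q_j)$ on a space of dimension $q$ is
$$\operatorname{ncr}(Q)=\min\{2q-\dim U-\dim V:\ Q_j(U,V)=0\text{ for all }j\},\tag{2}$$
where $U$ and $V$ range over subspaces. It is the usual rank for a single form, and it is computable in polynomial time (Ivanyos, Qiao and Subrahmanyam, 2018). We define the *curvature rank* of the model as
$$r=\min_{x\in\mathbb M}\operatorname{ncr}\big(D^2H(x)|_{\ker DH(x)}\big),$$
where $D^2H$ is the family of Hessians of the $m$ components of $H$.

## 3. Likelihood estimation

### 3.1. Controlled sequential Monte Carlo

A *policy* $\psi$ consists of functions $\psi_0(\varepsilon_0)$ and $\psi_t(s_{t-1},\varepsilon_t)$ whose logarithms have degree at most two, and for which $\bar\psi_t=\int\psi_t\,\varphi(\varepsilon_t)\,d\varepsilon_t$ is finite. Controlled SMC proposes $\varepsilon_t$ from $\varphi\psi_t/\bar\psi_t$. Equivalently,
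$$\varepsilon_0=a_0+L_0\xi_0,\qquad \varepsilon_t=a_t+\Gamma_ts_{t-1}+L_t\xi_t,\tag{3}$$
with standard normal innovations $\xi_t$ and positive definite $L_t$. Every rule (3) arises from a policy. The weights are
$$w_0=\bar\psi_0\,\bar\psi_1(s_0)/\psi_0,\qquad w_t=g_t\,\bar\psi_{t+1}(s_t)/\psi_t,\qquad\bar\psi_{T+1}=1.$$
With $N$ particles and multinomial resampling, $\hat p=\prod_{t=0}^TN^{-1}\sum_{i=1}^Nw_t^{(i)}$ is unbiased for $p_\sigma$. We study the *shortfall* and its optimal value,
$$b_N(\psi,\sigma)=\log p_\sigma-\mathbb E\log\hat p\ \ge0,\qquad b_N^*(\sigma)=\inf_\psi b_N(\psi,\sigma).$$
This is also the criterion of variational SMC (Naesseth et al., 2018).

Our class contains the policies that Fulop, Heng and Li use for equilibrium models. AC-SMC ends with a fresh run under the learned policy, so all lower bounds below apply to it conditionally on that policy.

### 3.2. A fixed number of particles

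**Theorem 1.** *Suppose that the states are linear and Assumption 1 holds.*

*(i) There are $\alpha\in(0,1)$ and $C$ such that, for all $N$, $\sigma$ and $\psi$,*
$$\mathbb E[(\hat p/p_\sigma)^\alpha]\le CN^{T+1}\sigma^{\alpha r/2}.$$

*(ii) If every $h_t$ has degree at most two, or if $r=k$, then for each fixed $N$*
$$b_N^*(\sigma)=\frac r2\log\frac1\sigma+O(1).$$

For quadratic observations, the shortfall can therefore be kept bounded exactly when $\mathbb M$ contains one of its tangent spaces. A Gaussian that lies within $O(\sigma)$ of a parabola has length $O(\sqrt\sigma)$, so it sees only that fraction of the likelihood. The noncommutative rank counts these losses when several equations are curved at once.

Part (i) also bears on particle MCMC. The Metropolis–Hastings move that redraws the particles at a fixed parameter has stationary acceptance probability $\mathbb E\min(\hat p,\hat p')/p_\sigma$, where $\hat p'$ is an independent copy of $\hat p$. Since $\min(a,b)\le a^\alpha b^{1-\alpha}$, this is $O(\sigma^{\alpha r/2})$ for fixed $N$.

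### 3.3. A growing number of particles

**Assumption 2.** The initial state is known, $s_t=As_{t-1}+B\varepsilon_t$ with $B$ invertible, and $h_t=h(s_t)$ for a map $h$ of degree at most two.

Such a model has *level shocks* if $s_t=(u_t,v_t)\in\mathbb R^{d_z-d_y}\times\mathbb R^{d_y}$ and $h(u,v)=v+Q(u,u)$, where $Q$ is any symmetric bilinear map. Assumption 1 then holds and $r=T\operatorname{ncr}(Q)$.

Call non-negative vectors $(\beta,\delta)$ *feasible* if there are bases $(\mathsf e_a)$ of $\mathbb R^{d_z-d_y}$ and $(\mathsf f_j)$ of $\mathbb R^{d_y}$ such that
$$\beta_a+\beta_b+\delta_j\ge1\quad\text{whenever}\quad\mathsf f_j^\top Q(\mathsf e_a,\mathsf e_b)\ne0.$$
The corresponding proposal has width $\sigma^{\beta_a}$ along $\mathsf e_a$ and tolerates a residual of size $\sigma^{1-\delta_j}$ along $\mathsf f_j$. For $\gamma\ge0$, define
$$\Lambda(\gamma)=\min\Big\{\sum_a\beta_a:\ (\beta,\delta)\text{ feasible},\ \sum_j\delta_j\le\gamma\Big\}.$$

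**Theorem 2.** *Under Assumption 2 with level shocks, $\Lambda$ is convex and piecewise linear, and*
$$b_N^*(\sigma)=T\,\Lambda\Big(\frac{\log N}{\log(1/\sigma)}\Big)\log\frac1\sigma+O(1)$$
*uniformly over $N\ge1$ and $\sigma\in(0,1/2]$.*

Comparison with Theorem 1 gives $\Lambda(0)=\operatorname{ncr}(Q)/2$. With one observable, scaling the constraints yields
$$b_N^*(\sigma)=\frac{T\operatorname{rank}Q}{2}\log_+\frac1{N\sigma}+O(1).$$
In general $\Lambda(\gamma)=0$ exactly when $\gamma\ge d_Q$, the dimension of the span of the components of $Q$. A bounded shortfall is thus attainable if and only if $N\sigma^{d_Q}$ is bounded away from zero. For linearly independent components the requirement is $N\ge c\sigma^{-d_y}$, which is also the order at which the bootstrap filter first places particles within $O(\sigma)$ of an observation.

### 3.4. Non-linear state transitions

With non-linear states, the feedback in (3) can cancel some curvature. Let $D_t$ and $D_t^2$ denote the first and second derivatives of $H_t$ in $\varepsilon_t$ alone, and set
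$$r_t=\min_{x\in\mathbb M}\big\{2\operatorname{rank}D_t(x)+\operatorname{ncr}(D_t^2(x)|_{\ker D_t(x)})\big\}-2d_y.$$

**Assumption 3.** The points at which every $D_t$ has rank $d_y$ are dense in $\mathbb M$.

By the coarea formula, this holds for almost all data, provided each $D_t$ has rank $d_y$ somewhere in $\mathbb R^n$.

**Theorem 3.** *Let Assumption 1 hold and fix $N$.*

*(i) $b_N^*(\sigma)\ge\frac12\sum_{t=1}^Tr_t\log(1/\sigma)-C$.*

*(ii) Under Assumption 3, $b_N^*(\sigma)\le\frac k2\log(1/\sigma)+C$.*

*(iii) Under Assumption 3, suppose that no pair $(a,\Gamma)$ satisfies*
$$h_1\big(\Phi_0(\varepsilon_0),\,a+\Gamma\Phi_0(\varepsilon_0)\big)=y_1\quad\text{for all }\varepsilon_0.\tag{4}$$
*Then $b_N^*(\sigma)\ge\eta\log(1/\sigma)-C$ for some $\eta>0$.*

Bounds (i) and (ii) coincide when $d_0=0$ and every $r_t$ equals $d_z-d_y$. Part (iii) applies when $d_z=d_y$, as in the model of Fulop, Heng and Li. Robustness then requires an affine rule that reproduces the first observation exactly from every initial state.

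## 4. Policy learning

### 4.1. The variance as a diagnostic

**Theorem 4.** *Under the hypotheses of Theorem 1(ii), let $r\ge1$. Suppose that the policies $\psi_\sigma$ satisfy $b_{N_0}(\psi_\sigma,\sigma)\le b_{N_0}^*(\sigma)+O(1)$ for some fixed $N_0$.*

*(i) For every fixed $N$, $\sup_\sigma\operatorname{Var}(\log\hat p)<\infty$.*

*(ii) If $\sigma\to0$ and $\sigma^2\log N\to0$, then $\hat p/p_\sigma\to0$ in probability.*

*(iii) For the bootstrap filter $\psi\equiv1$, by contrast, $\hat p/p_\sigma\to1$ in mean square whenever $N\sigma^m\to\infty$.*

Repeated runs under these policies agree with each other to within $O(1)$ on the log scale, while their common error diverges.

### 4.2. Stability of policy refinement

We work under Assumption 2 with policies $\psi_t(s_t)$, which is the reduced class of Fulop, Heng and Li in this setting. Policies are identified up to constant factors. With infinitely many particles, their regression at time $t$ uses the distribution
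$$\nu_t^\psi(ds_t)\propto p(ds_t\mid y_{1:t-1})\,\psi_t(s_t).$$
For $t=T,\dots,1$, the function $\log\psi_t'$ is the $L^2(\nu_t^\psi)$ projection of $\log g_t+\log\bar\psi'_{t+1}$ on the polynomials of degree at most two. Refinement with learning rate $\kappa\in(0,1]$ maps $\psi$ to $\psi^{1-\kappa}(\psi')^\kappa$. AC-SMC uses $\kappa=1$ when its safeguards are inactive.

A *fixed point* is a policy that this map leaves unchanged and near which the map is defined. It is *stable* if the Jacobian there has spectral radius at most one. It is *$K$-regular* if its proposal satisfies $\mathbb E|\varepsilon|^2\le K$ and $Dh(x)Dh(x)^\top\succeq K^{-1}I$ at $x=\mathbb Es_1$. Regularity excludes proposals that escape to infinity or sit at critical points of $h$. It does not require them to fit the data.

**Assumption 4.** We have $k_1=d_z-d_y\ge1$. At every $x$ with $h(x)=y_1$, some linear combination of the Hessians of $h$ is positive definite on $\ker Dh(x)$.

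**Theorem 5.** *Let Assumptions 1, 2 and 4 hold, and fix $K$ and $\kappa$.*

*(i) If $\kappa=1$, then for all sufficiently small $\sigma$ no $K$-regular fixed point is stable. If $d_y=1$ or $k_1=1$, the same holds whenever*
$$\kappa>\frac8{k_1+6+\sqrt{k_1^2+12k_1+4}}.$$

*(ii) Along any sequence of stable $K$-regular fixed points with $\sigma\to0$ and $\sigma^2\log N\to0$, we have $\hat p/p_\sigma\to0$ in probability.*

Thus annealing eventually has no stable regular fixed point to follow, however fine its schedule.

## 5. Applications

*Several curved observables.* Take five observables with level shocks and nine further states $u=(\mathbf a,\mathbf b,c_0,c_1,c_2)$, where $\mathbf a,\mathbf b\in\mathbb R^3$. Let
$$Q(u,u)=(\mathbf a\times\mathbf b,\ c_0c_1,\ c_0c_2).$$
All nine states enter non-linearly, and the largest rank of a linear combination of the forms is six. Neither number gives the answer.

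By (T1) in the Appendix, the noncommutative rank adds over the two blocks. The second block has noncommutative rank two, as $U=V=\{c_0=0\}$ in (2) shows. For the first, substitute matrices $(X_1,X_2,I)$ for the entries of a skew-symmetric $3\times3$ matrix. Its Schur complement is $\pm(X_1X_2-X_2X_1)$, which can be invertible, so this block has noncommutative rank six. Hence $\operatorname{ncr}(Q)=8$. The optimal shortfall at fixed $N$ is $4T\log(1/\sigma)+O(1)$, and keeping it bounded takes order $\sigma^{-5}$ particles.

*As many shocks as observables.* Let $s_t=\varepsilon_t$ and $y_t=\varepsilon_t+a\varepsilon_{t-1}^2+\sigma e_t$ with $a\ne0$. Then $\mathbb M$ is a curve parameterized by $\varepsilon_0$, and the Hessian of $H_1$ is non-zero on its tangent. So $r=1$, and the unobserved initial shock alone causes a shortfall of $\frac12\log(1/\sigma)+O(1)$.

*The onset of instability.* Let $T=1$, $s_1=(u,v)\sim\mathcal N(0,I)$, $h=v+au^2$ with $a>0$, and $y_1=0$. Put $b=(1+\sigma^2)^{-1/2}$. By (10) and (11) below, there is a fixed point with independent $u\sim\mathcal N(0,S)$ and $v\sim\mathcal N(-ab^2S,b^2\sigma^2)$, where
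$$S+2a^2b^2S^2+4\mathsf a^2=1,\qquad\mathsf a=aS/\sigma.$$
By (9), its multipliers are $1-\kappa(1+\mu)$, where $\mu$ is $0$, $\pm2b\mathsf a$, or a root of $\mu^2-6\mathsf a^2\mu-2b^2\mathsf a^2$. It is always stable for $\kappa=1/2$, so Theorem 5(ii) applies to it. For $\kappa=1$, it is stable exactly when $(6+2b^2)\mathsf a^2\le1$. As $a\to0$ with $\sigma/a$ fixed, the boundary becomes $\sigma=\sqrt2\,a$. In this limit, stability is lost as soon as the measurement error falls below the standard deviation of the second-order term $au^2$.

## 6. Concluding remarks

Curvature sets a limit on how small a measurement error quadratic policies can handle, and a bounded variance gives no warning that the limit has been passed. The cause is the function class. With level shocks, one can draw $u_t$ from its transition law and then $v_t$ from its Gaussian law given $(s_{t-1},u_t,y_t)$. The resulting weights are bounded uniformly in $\sigma$.

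Our results are asymptotic in $\sigma$ at a fixed horizon. They do not imply that the estimates of Fulop, Heng and Li are inaccurate, and we have not checked condition (4) for their model. Theorem 5 concerns linear stability of the infinite-particle recursion. The exact exponent for general non-linear transitions remains open.

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science* 32.

Au, K. X., Graham, M. M. and Thiery, A. H. (2023). Manifold lifting: scaling Markov chain Monte Carlo to the vanishing noise regime. *Journal of the Royal Statistical Society B* 85.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Burda, Y., Grosse, R. and Salakhutdinov, R. (2016). Importance weighted autoencoders. *ICLR*.

Burguet, D. (2008). A proof of Yomdin–Gromov's algebraic lemma. *Israel Journal of Mathematics* 168.

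Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Derksen, H. (2022). The $G$-stable rank for tensors and the cap set problem. *Algebra & Number Theory* 16.

Doucet, A., Pitt, M. K., Deligiannidis, G. and Kohn, R. (2015). Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. *Biometrika* 102.

Evans, M. R. and Derrida, B. (1992). Improved bounds for the transition temperature of directed polymers in a finite-dimensional random medium. *Journal of Statistical Physics* 69.

Fortin, M. and Reutenauer, C. (2004). Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Séminaire Lotharingien de Combinatoire* 52.

Fulop, A., Heng, J. and Li, J. (2022). Efficient likelihood-based estimation via annealing for dynamic structural macrofinance models. arXiv:2201.01094.

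Gressman, P. T. (2019). On the Oberlin affine curvature condition. *Duke Mathematical Journal* 168.

Gromov, M. (1987). Entropy, homology and semialgebraic geometry. *Astérisque* 145–146.

Gurvits, L. (2004). Classical complexity and quantum entanglement. *Journal of Computer and System Sciences* 69.

Heng, J., Bishop, A. N., Deligiannidis, G. and Doucet, A. (2020). Controlled sequential Monte Carlo. *Annals of Statistics* 48.

Ivanyos, G., Qiao, Y. and Subrahmanyam, K. V. (2018). Constructive non-commutative rank computation is in deterministic polynomial time. *Computational Complexity* 27; arXiv:1512.03531.

Le Fay, Y., Chopin, N. and Barthelmé, S. (2025). Least squares variational inference. arXiv:2502.18475.

Lu, Y., Stuart, A. M. and Weber, H. (2017). Gaussian approximations for probability measures on $\mathbb R^d$. *SIAM/ASA Journal on Uncertainty Quantification* 5.

Naesseth, C. A., Linderman, S. W., Ranganath, R. and Blei, D. M. (2018). Variational sequential Monte Carlo. *AISTATS*.

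Procope-Mamert, S., Chopin, N., Delattre, M. and Kon Kam King, G. (2026). A forward-only scheme for online learning of proposal distributions in particle filters. arXiv:2601.16089.

Rudolf, D. and Sprungk, B. (2022). Robust random walk-like Metropolis–Hastings algorithms for concentrating posteriors. arXiv:2202.12127.

Salimans, T. and Knowles, D. A. (2013). Fixed-form variational posterior approximation through stochastic linear regression. *Bayesian Analysis* 8.

Schillings, C., Sprungk, B. and Wacker, P. (2020). On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems. *Numerische Mathematik* 145.

Watanabe, K. and Watanabe, S. (2006). Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *Journal of Machine Learning Research* 7.

Zhumekenov, A., Beskos, A., Crisan, D., Jasra, A. and Kantas, N. (2026). Particle filtering for a class of state-space models with low and degenerate observational noise. arXiv:2601.08411.

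# Appendix

## A. Preliminary results

We use five published results.

**(T1)** For forms $Q_j$ on a space of dimension at most $q$, the largest rank of $\sum_jQ_j\otimes X_j$ over real $\ell\times\ell$ matrices $X_j$ is at most $\ell\operatorname{ncr}(Q)$. Equality holds for $\ell=(q+1)!$ (Ivanyos, Qiao and Subrahmanyam, 2018, Theorem 1.5, followed by direct sums).

**(T2)** Let $f,g$ be polynomials and $\mathbb X$ a closed semialgebraic set. If $g$ vanishes at every zero of $f$ in $\mathbb X$, then $|g(x)|^b\le C(1+|x|)^a|f(x)|$ on $\mathbb X$ for some positive $a,b,C$ (Bochnak, Coste and Roy, 1998, Theorem 2.6.6 and Proposition 2.6.2).

**(T3)** If $P\ge0$ is a non-zero polynomial of degree at most $d$ in a standard normal vector, then $\mathbb P(P\le t\,\mathbb EP)\le C_d\,t^{1/d}$ (Carbery and Wright, 2001, Theorem 8).

**(T4)** A semialgebraic subset of a unit cube, of dimension at most $q$, is the union of the images of finitely many $C^2$ maps on $(0,1)^q$ whose first and second partial derivatives are bounded by one. The number of maps is bounded in terms of the ambient dimension and the number and degrees of the defining polynomials. This is the Yomdin–Gromov lemma (Gromov, 1987; Burguet, 2008).

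**(T5)** Let $W_t^{(i)}$ be the normalized weights and $\varepsilon^{(i)}$ the final ancestral paths. Then $\mathbb E[\hat p\sum_iW_T^{(i)}\chi(\varepsilon^{(i)})]=p_\sigma\pi_\sigma(\chi)$ for measurable $\chi\ge0$ (Del Moral, 2004).

**Lemma 1.** *Under Assumption 1, $c\le p_\sigma\le C$. As $\sigma\to0$, $\pi_\sigma$ converges weakly to a distribution $\pi_0$ that has a density with respect to surface measure on $\mathbb M$.*

*Proof.* Let $J_I$ be the $m\times m$ minor of $DH$ with columns $I$. Apply (T2) to $g=1$ and $f=|H|^2+\sum_IJ_I^2$. At every $x$, either $|H(x)|$ or some $|J_I(x)|$ is at least $c(1+|x|)^{-a}$.

Multiply the integrand of (1) by $1+|x|^2$. In the first case, the product is at most $\varphi$ times a fixed polynomial, because $\sigma^{-m}\varphi(H/\sigma)\le C|H|^{-m}$. In the second case, it is at most
$$Ce^{-|x_{I^c}|^2/4}\,\sigma^{-m}\varphi(H/\sigma)\,|J_I|.$$
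By Bézout's theorem, $x\mapsto(H(x),x_{I^c})$ has bounded multiplicity on $\{J_I\ne0\}$. The area formula therefore bounds the integral uniformly in $\sigma$. The measures in (1) thus have bounded mass and are tight.

Near a point of $\mathbb M$, one of these maps is a coordinate system. In those coordinates the measures converge to $\varphi\det(DH\,DH^\top)^{-1/2}$ times surface measure. They tend to zero on compact sets disjoint from $\mathbb M$. Since $p_\sigma$ is positive and continuous in $\sigma$, the lemma follows. ∎

Rule (3) defines a polynomial map $\varepsilon=G(\xi)$ whose degree is bounded in terms of the model. Its Jacobian determinant is $\prod_t\det L_t$. Define
$$P(\xi)=|G(\xi)|^2+\sigma^{-2}|H(G(\xi))|^2,\qquad\mathcal E=1+\mathbb EP(\xi),\qquad\mathcal V=\sigma^{-m}\prod_t\det L_t.$$
The product of the weights along a path is
$$W(\xi)=(2\pi)^{-m/2}\,\mathcal V\exp\{(|\xi|^2-P(\xi))/2\}.$$
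Write $X\lesssim Y$ if $X\le C\mathcal E^aY$, with $C,a$ independent of $\sigma$ and $\psi$. All norms on polynomials of bounded degree are equivalent. Hence the coefficients of $G$ are $\lesssim1$ and those of $H\circ G$ are $\lesssim\sigma$.

The next lemma adapts the fractional moment method for directed polymers (Evans and Derrida, 1992).

**Lemma 2.**

*(i) For $\alpha\in(0,1)$, $\mathbb E\hat p^\alpha\le N^{(T+1)(1-\alpha)}\mathbb EW^\alpha$. If $d_0=0$, then $T+1$ may be replaced by $T$.*

*(ii) There is $c_0>0$ such that $\mathbb EW^\alpha\le C_\alpha\mathcal V^\alpha\mathcal E^{-c_0}$ for $\alpha\in(0,1/4]$.*

*(iii) $\mathbb E(\log\hat p-\log\mathcal V)^2\le C_N\mathcal E^2$.*

*Proof.* (i) Let $\hat p_t$ be the product defining $\hat p$, stopped at time $t$. For $\chi\ge0$, put $F_t(\chi)=\mathbb E[\hat p_t^\alpha\sum_iW_t^{(i)}\chi(\varepsilon_{0:t}^{(i)})]$. Since $\alpha<1$,
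$$\hat p_t^\alpha W_t^{(i)}\le\hat p_{t-1}^\alpha N^{-\alpha}(w_t^{(i)})^\alpha.$$
Summing over $i$ and conditioning gives $F_t(\chi)\le N^{1-\alpha}F_{t-1}(q_t(w_t^\alpha\chi))$, where $q_t$ is the proposal kernel. Iterate from $F_T(1)$. If $d_0=0$, the initial step is deterministic and contributes no factor.

(ii) Let $d$ bound the degree of $P$. By (T3), $\mathbb P(P\le t)\le C((1+t)/\mathcal E)^{1/d}$, so $\mathbb Ee^{-\alpha P}\le C_\alpha\mathcal E^{-1/d}$. As $\mathbb Ee^{\alpha|\xi|^2}<\infty$, Cauchy–Schwarz gives the claim with $c_0=1/(2d)$.

(iii) Parts (i) and (ii) bound the moments of the positive part of $\log(\hat p/\mathcal V)$. Keeping one surviving lineage gives $\hat p\ge N^{-(T+1)}\min W(\xi)$, where the minimum is over the $N^{T+1}$ ways of choosing one simulated innovation per period. Each such choice is standard normal. The negative part is therefore at most $C_N+\frac12\max P(\xi)$, and $\mathbb E\max P^2\le N^{T+1}\mathbb EP^2\le C_N\mathcal E^2$. ∎

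Suppose that $\mathcal V\lesssim\sigma^\vartheta$. For small enough $\alpha$, Lemmas 1 and 2 and Jensen's inequality give
$$\mathbb E(\hat p/p_\sigma)^\alpha\le CN^{T+1}\sigma^{\alpha\vartheta}\mathcal E^{-c_0/2},\qquad b_N(\psi,\sigma)\ge\vartheta\log\frac1\sigma+c\log\mathcal E-C_N.\tag{5}$$
In the other direction, Lemma 2(iii) gives
$$b_N(\psi,\sigma)\le-\log\mathcal V+C_N\mathcal E.\tag{6}$$

Set $x=G(0)$. If $\Delta\ge0$ is a polynomial that is positive on $\mathbb M$, then (T2), applied to $\Delta+|H|^{2j}$, gives for each fixed integer $j\ge1$
$$1\lesssim\Delta(x)+\sigma^{2j}.\tag{7}$$

**Lemma 3.** *Let $D(\cdot)$ be a polynomial matrix with $q$ columns and $Q_j(\cdot)$ symmetric polynomial $q\times q$ matrices. Let $\rho\ge0$ be an integer with $2\operatorname{rank}D+\operatorname{ncr}(Q|_{\ker D})\ge\rho$ on $\mathbb M$. Suppose that an invertible matrix $K$, depending on $\psi$ and $\sigma$, satisfies*
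$$\|K\|\lesssim1,\qquad\|D(x)K\|\lesssim\sigma,\qquad\|K^\top Q_j(x)K\|\lesssim\sigma.$$
*Then $|\det K|\lesssim\sigma^{\rho/2}$.*

*Proof.* Take $\ell=(q+1)!$ and form the bordered matrix
$$\mathcal B(z,X)=\begin{pmatrix}\sum_jQ_j(z)\otimes X_j&D(z)^\top\otimes I_\ell\\ D(z)\otimes I_\ell&0\end{pmatrix}.$$
By block elimination, its rank is $2\ell\operatorname{rank}D+\operatorname{rank}\sum_j(Q_j|_{\ker D})\otimes X_j$. Let $\Delta(z)$ be the sum of its squared minors of order $\rho\ell$, integrated over $X$ in the unit cube. By (T1), this polynomial is positive on $\mathbb M$.

Let $\tilde K=\operatorname{diag}(K,I)\otimes I_\ell$. The hypotheses give $\|\tilde K^\top\mathcal B(x,X)\tilde K\|\lesssim\sigma$. The product of the $\rho\ell$ largest singular values of $\tilde K^{-1}$ is $|\det K|^{-\ell}$ times a product of singular values of $\tilde K$, so it is $\lesssim|\det K|^{-\ell}$. Taking exterior powers,
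$$\|\wedge^{\rho\ell}\mathcal B(x,X)\|\lesssim|\det K|^{-2\ell}\sigma^{\rho\ell},\qquad\text{so}\qquad\Delta(x)|\det K|^{4\ell}\lesssim\sigma^{2\rho\ell}.$$
Multiply (7), with $j\ge\rho\ell$, by $|\det K|^{4\ell}$ to conclude. ∎

## B. Proofs for likelihood estimation

**Proof of Theorem 1.** With linear states, $G(\xi)=x+L\xi$. The derivatives of $H\circ G$ at zero are $DH(x)L$ and $L^\top D^2H(x)L$, and both are $\lesssim\sigma$. Lemma 3 with $\rho=2m+r$ gives $\mathcal V\lesssim\sigma^{r/2}$. Now (5) proves (i) and the lower bound in (ii).

For the upper bound, choose $x\in\mathbb M$ attaining $r$ and subspaces $U,V\subset\ker DH(x)$ attaining (2). The forms are symmetric, so we may replace $(U,V)$ by $(U\cap V,U+V)$ and assume $U\subset V$. Let $L$ multiply by $1$ on $U$, by $\sqrt\sigma$ on $V\cap U^\perp$, and by $\sigma$ on $V^\perp$. Then
$$\det L=\sigma^{m+r/2},\qquad DH(x)L=O(\sigma),\qquad L^\top D^2H(x)L=O(\sigma).$$
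If $H$ is quadratic, all coefficients of $H(x+L\xi)$ are $O(\sigma)$. If $r=k$, take $U=0$ and $V=\ker DH(x)$. The higher-order coefficients are then $O(\sigma^{3/2})$, and the same conclusion holds.

It remains to obtain a rule of the form (3). Under $\mathcal N(x,L^2)$, take the law of $\varepsilon_0$ and the conditional laws of $\varepsilon_t$ given $s_{t-1}$. These define such a rule. By induction, it preserves the law of each pair $(s_{t-1},\varepsilon_t)$, so $\mathcal E=O(1)$. Since $\operatorname{Cov}(\varepsilon_t\mid s_{t-1})\succeq\operatorname{Cov}(\varepsilon_t\mid\varepsilon_{0:t-1})$, we have $\mathcal V\ge\sigma^{r/2}$. Apply (6). ∎

**Proof of Theorem 2.** *Step 1: convexity.* Finitely many patterns of non-zero entries $\mathsf f_j^\top Q(\mathsf e_a,\mathsf e_b)$ occur as the bases vary. Each gives a linear program, so $\Lambda$ is piecewise linear.

Assign to a non-zero vector the largest weight among the basis vectors in its expansion. Feasibility then says that $\beta(u)+\beta(u')+\delta(\mathsf f)\ge1$ whenever $\mathsf f^\top Q(u,u')\ne0$. It therefore depends only on the filtrations by weight. Any two filtrations of a vector space have a common adapted basis. Thus two feasible pairs are, after reordering, feasible in the same bases, and so are their convex combinations. This proves convexity.

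Consequently, $\Lambda$ is the maximum of zero and finitely many functions $\rho-\omega\gamma$ with $\omega>0$. Each of these satisfies $\sum\beta_a+\omega\sum\delta_j\ge\rho$ for all feasible pairs. Fix one, and put $\alpha=1/(1+\omega)$.

*Step 2: a determinant bound.* We claim that invertible matrices with $\|L\|,\|R\|\le C$ and $\|RQ(L\cdot,L\cdot)\|\le C\sigma$ satisfy
$$|\det L|^\alpha|\det R|^{1-\alpha}\le C'\sigma^{\alpha\rho}.\tag{8}$$
Let $\mathsf e_a$ be left singular vectors of $L$ and $\mathsf f_j$ right singular vectors of $R$, with singular values $l_a$ and $l_j'$. Then $l_al_bl_j'\,|\mathsf f_j^\top Q(\mathsf e_a,\mathsf e_b)|\le C\sigma$.

Cover the compact set of pairs of orthonormal bases by finitely many neighborhoods, on each of which the entries that are non-zero at the center are bounded away from zero. It follows that $l_al_bl_j'\le C\sigma$ on the pattern of one center. After division by a large constant, the singular values are $\sigma^{\beta_a}$ and $\sigma^{\delta_j}$ for a feasible pair. This gives (8).

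*Step 3: one period.* Let $f(s\mid s')$ be the transition density. We claim that, for every $s'$ and every Gaussian density $q$,
$$\mathcal I=\int\big(f(s\mid s')g_t(s)\big)^\alpha q(s)^{1-\alpha}\,ds\le C\sigma^{\alpha\rho}.$$
Under $q$, let $\Sigma$ be the covariance of $u$, and let $\Omega$ be that of $v$ given $u$. Set
$$L=(I+\Sigma^{-1})^{-1/2},\qquad R=\sigma(\sigma^2I+\Omega)^{-1/2}.$$
Both have norm at most one. Use $f(s\mid s')\le Ce^{-c|u-u_0|^2}$, where $u_0$ depends on $s'$.

The Gaussian integral over $v$ is at most $C(\det R)^{1-\alpha}e^{-c|F|^2}$, where $F=\sigma^{-1}R\{Q(u,u)+\mathbb E_q[v\mid u]-y_t\}$. Completing the square in $u$ and substituting $u=\tilde u+L\xi$ gives
$$\mathcal I\le C(\det L)^\alpha(\det R)^{1-\alpha}\int e^{-c|\xi|^2-c|F(\xi)|^2}\,d\xi.$$
Here $F(\xi)$ is $\sigma^{-1}RQ(L\xi,L\xi)$ plus an affine function. Partition the space of pairs $(\xi,F)$ into unit cubes. The Gaussian factors are summable over cubes. It therefore suffices to bound $(\det L)^\alpha(\det R)^{1-\alpha}\mathsf m$, where $\mathsf m>0$ is the measure of the set of $\xi$ for which $(\xi,F(\xi))$ lies in a given cube.

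Apply (T4) to this piece of the graph of $F$. By the area formula, one chart $(\chi,F\circ\chi)$ has a point at which $K=D\chi$ satisfies $|\det K|\ge c\,\mathsf m$. At that point let $J=DF(\chi)$. The derivative bounds on the chart show that $K$, $JK$, $D^2\chi$ and
$$D^2(F\circ\chi)=2\sigma^{-1}RQ(LK\cdot,LK\cdot)+J\,D^2\chi$$
are bounded.

Put $S=(I+JJ^\top)^{-1/2}$. Since $\|S\|,\|SJ\|\le1$, we obtain $\|SRQ(LK\cdot,LK\cdot)\|\le C\sigma$. Since $K^\top(I+J^\top J)K$ is bounded, we also have $|\det K|\le C\det S$. Thus (8) gives
$$(\det L)^\alpha(\det R)^{1-\alpha}\mathsf m\le C|\det LK|^\alpha(\det SR)^{1-\alpha}\le C\sigma^{\alpha\rho}.$$

*Step 4: lower bound.* Applying Step 3 backward in time gives $\mathbb EW^\alpha\le C\sigma^{T\alpha\rho}$. By Lemma 2(i) and Jensen's inequality,
$$\mathbb E\log\hat p\le T(\omega\log N+\rho\log\sigma)+C.$$
Use Lemma 1, maximize over the finitely many pairs $(\rho,\omega)$, and recall that $b_N\ge0$.

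*Step 5: upper bound.* Fix one pair of bases for each pattern. Take an optimal $(\beta,\delta)$ at $\gamma=\log N/\log(1/\sigma)$, with all $\delta_j\le1$. Let $q_t$ be the Gaussian law given by
$$u=\sum_a\sigma^{\beta_a}\xi_a\mathsf e_a,\qquad\mathsf f_j^\top(v-y_t)=\sigma^{1-\delta_j}\zeta_j,$$
with $(\xi,\zeta)$ standard normal. By feasibility, $\mathsf f_j^\top(h-y_t)=\sigma^{1-\delta_j}(\zeta_j+P_j(\xi))$ for quadratics $P_j$ with bounded coefficients.

Choose $\psi_t=e^{-C_1|s_{t-1}|^2}q_t(s_t)/f(s_t\mid s_{t-1})$ with $C_1$ large. The proposed states are then independent draws from $q_t$, and
$$w_t\ge c\,\sigma^{\sum\beta_a-\sum\delta_j}e^{-CY},\qquad Y=|s_t|^2+\sigma^{-2}|h(s_t)-y_t|^2.$$
Put $N'=\lfloor\sigma^{-\sum\delta_j}\rfloor\le N$. The expected logarithm of an i.i.d. average is non-decreasing in the sample size, by Jensen's inequality over subsamples (Burda, Grosse and Salakhutdinov, 2016). Hence
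$$\mathbb E\log\Big(\frac1N\sum_iw_t^{(i)}\Big)\ge\Lambda(\gamma)\log\sigma-C-C\,\mathbb E\min_{i\le N'}Y^{(i)}.$$

For $1\le z\le N'$, consider the event that $|\xi|\le1$ and $|\zeta_j+P_j(\xi)|\le\min(1,z\sigma^{\delta_j})$ for all $j$. On this event $Y\le Cz^2$, and its probability is at least $c\prod_j\min(1,z\sigma^{\delta_j})\ge c'z/N'$. So $\mathbb P(\min_iY^{(i)}>Cz^2)\le e^{-c'z}$. Since $\mathbb EY^2\le C(N')^4$, Cauchy–Schwarz bounds the contribution of the remaining tail by $C(N')^2e^{-c'N'/2}$. Thus $\mathbb E\min_iY^{(i)}\le C$. Summing over $t$ completes the proof. ∎

**Proof of Theorem 3.** (i) Set all innovations except $\xi_t$ to zero. Then $H_t\circ G$ becomes $H_t(x_{0:t-1},x_t+L_t\xi_t)$. Lemma 3, applied to $D_t$ and $D_t^2$, gives $\det L_t\lesssim\sigma^{d_y+r_t/2}$. Together with $\det L_0\lesssim1$ and (5), this proves (i).

(ii) Choose $x\in\mathbb M$ at which every $D_t$ has full rank, and let $s_t^*$ be its states. Let $\Pi_t$ be the orthogonal projection on $\ker D_t$, and $D_t^+$ a right inverse of $D_t$. With derivatives evaluated at $x$, take $\varepsilon_0=x_0+\sqrt\sigma\,\xi_0$ and
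$$\varepsilon_t=x_t-D_t^+\,\partial_sh_t\,(s_{t-1}-s_{t-1}^*)+\{\sqrt\sigma\,\Pi_t+\sigma(I-\Pi_t)\}\xi_t.$$
By induction, the deviations of the shocks and states have coefficients $O(\sqrt\sigma)$. The first-order term of $h_t$ in these deviations is $\sigma D_t\xi_t$, and the higher-order terms have coefficients $O(\sigma)$. So $\mathcal E=O(1)$ and $\mathcal V=\sigma^{k/2}$. Apply (6).

(iii) Let $\mathbb X$ be the closure, in coefficient space, of the set of maps $G$ given by (3). It is semialgebraic. We claim that $G\in\mathbb X$ and $H\circ G=0$ imply $\operatorname{rank}DG(0)<k$.

Otherwise, the image of $G$ contains an open subset of $\mathbb M$. By Assumption 3, this subset contains a point at which every $D_t$ has full rank. There the projection from $\mathbb M$ to $\varepsilon_0$ is a submersion. The affine initial component $G_0$ is therefore invertible. Define $\mu(\varepsilon_0)=G_1(G_0^{-1}(\varepsilon_0),0)$. Approximating $G$ by rules (3) shows that $\mu$ is a limit of maps $a+\Gamma\Phi_0$. These form a finite-dimensional vector space, so $\mu$ is one of them. It satisfies (4), a contradiction.

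Apply (T2) on $\mathbb X$, with $f=\mathbb E|H(G(\xi))|^2$ and $g$ the sum of the squared minors of order $k$ of $L=DG(0)$. We get $\|\wedge^kL\|\lesssim\sigma^\eta$ for some $\eta>0$. With $\Delta=\det(DH\,DH^\top)$,
$$\Delta(x)(\det L)^2\le\|DH(x)L\|^{2m}\,\|\wedge^kL\|^2\lesssim\sigma^{2m+2\eta}.$$
By (7), $\mathcal V\lesssim\sigma^\eta$, and (5) applies. ∎

## C. Proofs for policy learning

**Lemma 4.** *Let Assumption 1 hold, $\sigma\to0$ and $\sigma^2\log N\to0$. Suppose that affine maps $\ell_\sigma\to\ell$ on $\mathbb R^n$ satisfy $|\ell_\sigma(G(\xi))|\le C\sigma|\xi|$ and $\pi_0(\ell=0)=0$. Then $\hat p/p_\sigma\to0$ in probability.*

*Proof.* Put $R^2=4\log N+1/\sigma$, so that $\sigma R\to0$. Let $\Omega$ be the event that all simulated innovations have norm at most $R$. Then $\mathbb P(\Omega^c)\le CNe^{-R^2/4}\to0$. On $\Omega$, every ancestral path lies in $\{|\ell_\sigma|\le C\sigma R\}$. By (T5),
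$$\mathbb E[\hat p\,1_\Omega]/p_\sigma\le\pi_\sigma(|\ell_\sigma|\le C\sigma R).$$
By Lemma 1 and the portmanteau theorem, the upper limit of the right side is at most $\pi_0(\ell=0)=0$. ∎

**Proof of Theorem 4.** Theorem 1 and (5) force $\mathcal E=O(1)$, so (i) follows from Lemma 2(iii).

For (ii), write $G(\xi)=x+L\xi$. Then $x$ is bounded, $H(x)=O(\sigma)$ and $DH(x)L=O(\sigma)$. Every subsequence has a further subsequence on which $x\to x^*\in\mathbb M$. Take $\ell_\sigma(z)=DH(x)(z-x)$. If $\pi_0(\ell=0)>0$, then $H$ vanishes on a subset of positive measure of $x^*+\ker DH(x^*)$, and hence on all of it. This contradicts $r\ge1$, so Lemma 4 applies.

For (iii), let $M_t$ be the conditional expectation of $\hat p$ given the particles up to time $t$, with $M_{-1}=p_\sigma$. It is the average over $i$ of $\hat p_{t-1}w_t^{(i)}p(y_{t+1:T}\mid s_t^{(i)})$, where $\hat p_{-1}=1$. These terms are conditionally i.i.d., lie in $[0,\sigma^{-m}]$, and have conditional mean $M_{t-1}$. Summing the conditional variances gives $\operatorname{Var}\hat p\le(T+1)\sigma^{-m}p_\sigma/N$. ∎

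**Proof of Theorem 5.** Consider a sequence of stable $K$-regular fixed points with $\sigma\to0$. We pass to subsequences freely.

*Step 1: the Jacobian.* The function $\psi_t'$ depends only on $\psi_t,\dots,\psi_T$, so the Jacobian is block triangular. We use its first diagonal block. The distribution $\nu_1^\psi=\mathcal N(x,\Sigma)$ is the proposal law of $s_1$, and expectations below are taken under it.

Let $\mathsf R$ be the residual from projecting $-\log g_1$ on the quadratics. Since $\log\bar\psi_2$ is quadratic, $\mathsf R$ is the whole regression residual. Perturb $-\log\psi_1$ in the direction of a centered quadratic $f$. Differentiating the normal equations shows that the change $\dot f$ in $-\log\psi_1'$ satisfies $\mathbb E[\dot f\tilde f]=-\mathbb E[\mathsf Rf\tilde f]$ for all centered quadratics $\tilde f$. The multipliers of this block are thus $1-\kappa(1+\mu)$, where $\mu$ ranges over the eigenvalues of $f\mapsto\mathbb E[\mathsf Rf^2]$ relative to $\mathbb Ef^2$. Stability implies $\mu\le2/\kappa-1$.

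Write $h_j(x+z)=h_j(x)+D_jz+z^\top Q_jz$ for the components of $h$, and let $D$ have rows $D_j$. Put $L=\Sigma^{1/2}$, $s_1=x+L\xi$ and $[M]=\xi^\top M\xi-\operatorname{tr}M$ for symmetric $M$. Then
$$\sigma^{-1}(h_j(s_1)-y_{1,j})=c_j+b_j^\top\xi+[A_j],\qquad b_j=LD_j^\top/\sigma,\qquad A_j=LQ_jL/\sigma.$$
The residual $\mathsf R$ consists of the Hermite components of orders three and four of half the sum of squares of these expressions. For $f=z^\top\xi+[M]$, Isserlis' formula gives $\mathbb Ef^2=|z|^2+2\operatorname{tr}M^2$ and
$$\mathbb E[\mathsf Rf^2]=\sum_j\big\{4(\operatorname{tr}A_jM)^2+8\operatorname{tr}(A_jMA_jM)+4(b_j^\top z)\operatorname{tr}(A_jM)+8b_j^\top MA_jz\big\}.\tag{9}$$
Taking $M=I$ and $z=0$ shows that stability bounds every $A_j$.

*Step 2: the fixed-point equations.* Let $V=-\log p(s_1\mid s_0)-\log\bar\psi_2(s_1)$, a quadratic in $s_1$. If $T\ge2$, the gradient of $\log\bar\psi_2$ at $x$ is $(B^{-1}A)^\top$ times the proposal mean of $\varepsilon_2$, and its Hessian is $(B^{-1}A)^\top(L_2^2-I)B^{-1}A$. Regularity therefore bounds $x$, $\Sigma$, $\nabla V(x)$ and $\nabla^2V$.

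At a fixed point, $V-\log g_1=|\xi|^2/2+\mathsf R$ up to a constant. The expected gradient and Hessian of $\mathsf R$ vanish, so
$$D^\top c=-\sigma\nabla V(x)-2\sum_jQ_jLb_j,\tag{10}$$
$$\Sigma^{-1}=\nabla^2V+\sigma^{-2}D^\top D+4\sigma^{-2}\sum_jQ_j\Sigma Q_j+2\sigma^{-1}\sum_jc_jQ_j,\tag{11}$$
where $c=(c_j)$. Regularity and (10) give $|c|\le C(1+\sum_j|b_j|)$. Multiplying (11) by $L$ on both sides gives
$$I=L\nabla^2VL+\sum_j(b_jb_j^\top+4A_j^2+2c_jA_j).\tag{12}$$
Its trace yields $\sum_j|b_j|^2\le C(1+\sum_j|b_j|)$. Hence the $b_j$ and $c$ are bounded. It follows that $h(x)-y_1=O(\sigma)$, so $x\to x^*$ with $h(x^*)=y_1$.

*Step 3: the limiting shape.* By Assumption 4, there are constants $\zeta_j$ and $C_1$ such that $\sum_j\zeta_jQ_j+C_1D^\top D\succeq I$ for $x$ near $x^*$. Multiplying by $L$ on both sides gives
$$\Sigma\preceq\sigma\sum_j\zeta_jA_j+O(\sigma^2).\tag{13}$$
So $\Sigma=O(\sigma)$, and (10) gives $c\to0$.

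Equation (11) now reads $\Sigma^{-1}=\sigma^{-2}D^\top D+O(1/\sigma)$. Multiplying on the left by $\Sigma$ gives $\Sigma D^\top=O(\sigma^2)$. Multiplying instead by $D\Sigma$ then gives $\sigma^{-2}D\Sigma D^\top=I+O(\sigma)$. In the limit, the $b_j$ are therefore orthonormal, and $A_jb_i=\sigma^{-2}LQ_j\Sigma D_i^\top\to0$.

From now on $A_j$ and $b_j$ denote their limits. By (12), $\Pi=4\sum_jA_j^2$ is the orthogonal projection on the complement of the span of the $b_j$. It has rank $k_1\ge1$, and $\Pi A_j=A_j$. Some $A_j$ is non-zero, so $\Sigma/\sigma$ does not tend to zero. The trace of (13) then shows that $\tau=(\operatorname{tr}A_j)_j$ is non-zero.

*Step 4: instability.* Evaluate (9) in the limit on the orthonormal pair $[\Pi]/\sqrt{2k_1}$ and $\sum_j\tau_jb_j^\top\xi/|\tau|$. With $\theta=2|\tau|^2/k_1>0$, the resulting matrix is
$$\begin{pmatrix}1+\theta&\sqrt\theta\\ \sqrt\theta&0\end{pmatrix}.$$
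Its larger eigenvalue is $\mu_*=\frac12\{1+\theta+\sqrt{(1+\theta)^2+4\theta}\}>1$. Stability thus forces $\kappa\le2/(1+\mu_*)<1$.

If $k_1=1$, then $4|\tau|^2=1$. If $d_y=1$, then (13) makes $A_1$ semidefinite, so $A_1=\pm\Pi/2$. In both cases $\theta=k_1/2$, and $2/(1+\mu_*)$ is the stated threshold. This proves (i).

*Step 5: the number of particles.* Apply Lemma 4 to $\ell_\sigma=D(s_1-x)$, noting that $DL=O(\sigma)$. By Assumption 4, the only point of $x^*+\ker Dh(x^*)$ with $h=y_1$ is $x^*$. In state coordinates, $\mathbb M$ is the product of the manifolds $\{h=y_t\}$, and the first has dimension $k_1\ge1$. Hence $\pi_0(\ell=0)=0$, which proves (ii). ∎
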